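# Feature Normalization under Hindsight Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate and the stopping time of stochastic gradient descent can each be fixed before training or selected afterward. We show that the two selections favor opposite ways of scaling a rare feature. We use Larsson's model of two binary features, with Gaussian noise, rare-coordinate steps of at most one, and selection by exact rare-subgroup risk. Prevalence vanishes first, and then the expected number $\tau$ of rare observations grows. With fixed tuning, the ratio of standardized to unscaled risk is known to tend to $4/5$. We prove that it tends to $0$ when the rate is selected, to $324/125$ when the stop is selected, and to infinity when both are selected. Rate selection gives standardization a risk of exact order $(\log\tau/\tau)^{19/16}$, an exponent set by the real zeros of a Gaussian power series. Stop selection gives both scalings a risk of order $\log\tau/\tau^3$, and we determine the constants. The results hold for every pair of nonzero signals.

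**Keywords:** Feature normalization, stochastic gradient descent, checkpoint selection, persistence exponents

## 1 Introduction

Training at many learning rates and saving every checkpoint produces a two-parameter family of predictors. Its best member in a given run can be far better than the member that is best on average. Feature scaling determines what the family contains, so it also determines how much selection can gain.

Larsson (2026) compares unscaled training (U) with standardized training (S) on one common and one rare binary feature. That paper derives the limiting risks when the rate and stop are fixed in advance. Its experiments also select the two jointly by exact population risk. This reverses an ordering when an intercept is fitted, but in none of the twelve baseline settings without one. A theory of selection is left open.

We ask what each choice contributes. Does hindsight about the rate favor the same scaling as hindsight about the stop? Table 1 shows that it does not.

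| Selected after training | Risk of S | Risk of U | Limit of S/U |
|---|---|---|---|
| Nothing (Larsson, 2026) | $\sim\frac{\nu}{8}\frac{\log\tau}{\tau}$ | $\sim\frac{5\nu}{32}\frac{\log\tau}{\tau}$ | $4/5$ |
| Rate (Theorem 3.2) | $\asymp\left(\frac{\log\tau}{\tau}\right)^{19/16}$ | $\asymp\frac{\log\tau}{\tau}$ | $0$ |
| Stop (Theorem 3.3) | $\sim\frac{81\pi\nu}{32}\frac{\log\tau}{\tau^3}$ | $\sim\frac{125\pi\nu}{128}\frac{\log\tau}{\tau^3}$ | $324/125$ |
| Both (Theorem 3.4) | $\ge e^{-\tau/2-o(\tau)}$ | $\le e^{-(1/2+c)\tau}$ | $\infty$ |

*Table 1. Limiting rare-subgroup risks for nonzero signals and noise variance $\nu>0$ as $\tau\to\infty$. A choice that is not selected is fixed optimally in advance. The constant $c$ is positive.*

Selection thus turns a constant-factor difference between the scalings into a polynomial gap in one direction or an exponential gap in the other. It reverses the fixed ordering without a fitted intercept, however strongly the rare signal dominates.

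The difference comes from the common coefficient. Under S, its error decays deterministically in the limit. Only the rare error is random, and varying the rate can make that one error vanish. Under U, the common error fluctuates quickly. A single rate cannot remove both errors, but a well-chosen stop removes the common error without disturbing the rare one.

**Relation to prior work.** The model and the first row of Table 1 are due to Larsson (2026). The distinction between minimizing realized and expected loss is classical in smoothing (Hall and Johnstone, 1992). For SGD, Colomban et al. (2026) tune the expected risk under discretely distributed features, and Wen et al. (2026) study loss as a function of the learning rate as width and horizon grow. We know of no earlier asymptotics for the three selected risks in Table 1.

Our rate analysis draws on random polynomials. Dembo et al. (2002) reduce the absence of real zeros to a positivity problem for a stationary Gaussian process, and we use their reduction. Poplavskyi and Schehr (2018) identify its exponent $3/16$. FitzGerald et al. (2022) prove the sharp asymptotic formula on which we rely.

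A risk bound also requires the height of the process when it stays positive. Feldheim et al. (2026) use convexity of the positivity event to study such heights for fields with a spectral singularity, which our process lacks. We obtain the bound we need from the variance inequality of Brascamp and Lieb (1976).

## 2 Scaling, selection, and rare-subgroup risk

Let $I$ and $J$ be independent Bernoulli variables with means $1/2$ and $q$, and let
$$y=\beta_C^*(I-1/2)+\beta_R^*(J-q)+\varepsilon,$$
where $\varepsilon\sim N(0,\nu)$ is independent of the features. Put $b=q(1-q)$, $s=(\beta_C^*)^2$, and $r=(\beta_R^*)^2$. We assume $r,\nu>0$ throughout. SGD starts from zero, fits no intercept, and uses a fresh observation at each of at most $M$ updates.

**The two scalings.** On the original coefficient scale, the step matrices are $\operatorname{diag}(\alpha,\alpha)$ for U and $\operatorname{diag}(4b\alpha,\alpha)$ for S. Write $g_k=(\beta_{C,k}-\beta_C^*)/2$, $h_k=\beta_{R,k}-\beta_R^*$, and $\xi_k=2I_k-1$. The updates for half squared loss are
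$$
\begin{aligned}
g_k&=(1-u)g_{k-1}+u\xi_k\{\varepsilon_k-(J_k-q)h_{k-1}\},\\
h_k&=\{1-\alpha(J_k-q)^2\}h_{k-1}+\alpha(J_k-q)(\varepsilon_k-\xi_kg_{k-1}),
\end{aligned}\tag{1}
$$
with $u=\alpha/4$ for U and $u=b\alpha$ for S. Under scaling $A\in\{U,S\}$, the fitted predictor's excess risk given $J=1$ is
$$\ell_A(\alpha,k)=\tfrac12\{g_k^2+(1-q)^2h_k^2\}.$$

**Four ways to tune.** All rates share one data stream. With $\alpha\in[0,1]$ and $k\in\{0,\dots,M\}$, define
$$
\begin{aligned}
R_A^{\rm fix}&=\min_{\alpha,k}\mathrm E\,\ell_A,&
R_A^{\rm rate}&=\min_k\mathrm E\min_\alpha\ell_A,\\
R_A^{\rm stop}&=\min_\alpha\mathrm E\min_k\ell_A,&
R_A^{\rm both}&=\mathrm E\min_{\alpha,k}\ell_A.
\end{aligned}
$$
An inner minimum represents selection with unlimited validation data from the subgroup. Lower bounds for estimators that see only the training data therefore do not apply.

The restriction $\alpha\le1$ prevents the rare coordinate from overshooting. It leaves the limit of $R_A^{\rm fix}$ unchanged, because the rates attaining that limit lie in $[0,1]$ (Larsson, 2026, Theorem 3.2 and its proof).

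## 3 Selected risks and the preferred scaling

Second moments determine $R_A^{\rm fix}$, but the selected risks depend on the joint law of all candidates. We first find its rare-prevalence limit and then treat each selection rule at large budgets.

### 3.1 Limiting risks under selection

Define the random series
$$X(\alpha)=\alpha\sum_{j\ge0}(1-\alpha)^j\zeta_j,\qquad X(0)=0,$$
with independent $\zeta_j\sim N(0,\nu)$. Let $N_t$ be a unit-rate Poisson process with arrival times $t_n$. Take uniform signs $\chi_n$, variables $w_n\sim N(0,\nu)$, and copies $X_0,X_1,\dots$ of $X$, all independent. Starting from $H_0^A=h_0$, set
$$
\begin{aligned}
H_n^S(\alpha)&=(1-\alpha)H_{n-1}^S(\alpha)+\alpha\{w_n-\chi_ng_0e^{-\alpha t_n}\},\\
H_n^U(\alpha)&=(1-\alpha)H_{n-1}^U(\alpha)+\alpha\{w_n-\chi_nX_n(\alpha/4)\}.
\end{aligned}
$$
These are the limiting rare errors after $n$ rare observations. The losses at rescaled time $t$ and at the best stop are
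$$
\begin{aligned}
f_S(\alpha,t)&=\tfrac12\{g_0^2e^{-2\alpha t}+H^S_{N_t}(\alpha)^2\},&
m_S(\alpha)&=\inf_{0\le t\le\tau}f_S(\alpha,t),\\
f_U(\alpha,t)&=\tfrac12\{X_0(\alpha/4)^2+H^U_{N_t}(\alpha)^2\},&
m_U(\alpha)&=\tfrac12\min_{0\le n\le N_\tau}H_n^U(\alpha)^2.
\end{aligned}
$$
The common error is absent from $m_U$ because it passes arbitrarily close to zero between consecutive rare observations.

**Theorem 3.1 (Limiting selected risks).** *If $q\to0$ and $Mb\to\tau\in(0,\infty)$, then $R_A^{\rm rate}$, $R_A^{\rm stop}$, and $R_A^{\rm both}$ converge, respectively, to*
$$
L_A^{\rm rate}=\inf_{0<t\le\tau}\mathrm E\min_\alpha f_A(\alpha,t),\qquad
L_A^{\rm stop}=\min_\alpha\mathrm E\,m_A(\alpha),\qquad
L_A^{\rm both}=\mathrm E\min_\alpha m_A(\alpha).
$$

The remaining theorems let $\tau\to\infty$ with the signals and noise held fixed.

### 3.2 Selecting the rate

**Theorem 3.2 (Rate selection favors standardization).** *For every $s\ge0$,*
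$$L_S^{\rm rate}\asymp\left(\frac{\log\tau}{\tau}\right)^{19/16},\qquad L_U^{\rm rate}\asymp\frac{\log\tau}{\tau}.$$

**Proof outline.** Rates above a constant multiple of $\log\tau/\tau$ forget the initialization. On this range, the rare error under S is close to $X(\alpha)$, and a zero of $X$ gives negligible loss. The probability of having no zero is of order $(\log\tau/\tau)^{3/16}$. Given this failure, the best loss has mean of order $\log\tau/\tau$. Multiplying gives the exponent $19/16$. Under U, the two errors trace a smooth random curve in the plane. With probability bounded away from zero, it misses the origin by a distance of order $\sqrt{\log\tau/\tau}$.

### 3.3 Selecting the stop

**Theorem 3.3 (Stop selection favors unscaled training).** *For every $s>0$,*
$$L_S^{\rm stop}\sim\frac{81\pi\nu}{32}\frac{\log\tau}{\tau^3},\qquad L_U^{\rm stop}\sim\frac{125\pi\nu}{128}\frac{\log\tau}{\tau^3}.$$
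*The minimizing rates satisfy $\alpha_S\sim\frac92\log\tau/\tau$ and $\alpha_U\sim\frac52\log\tau/\tau$. If $s=0$, both scalings obey the formulas for U.*

The best rate under fixed tuning is asymptotic to $\frac12\log\tau/\tau$. Anticipating checkpoint selection therefore multiplies it by nine for S and by five for U.

**Proof outline.** Write $\alpha=a\log\tau/\tau$. A checkpoint can compete only after a fraction $\gamma/a$ of the budget has passed. Under U, the rare error must reach its stationary scale, which gives $\gamma=1/2$. Under S, the common error must fall to the much smaller scale of the selected error, which gives $\gamma=3/2$. Later visits of the rare error near zero are asymptotically Poisson and yield the risk
$$\frac{\pi\nu}{4}\frac{a^3}{(a-\gamma)^2}\frac{\log\tau}{\tau^3}.\tag{2}$$
This expression is smallest at $a=3\gamma$, which determines the rate for S. For U, runs that never cross zero dominate the risk when $a<5/2$, and the optimum lies at that boundary.

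### 3.4 Selecting both

**Theorem 3.4 (Joint selection favors unscaled training exponentially).** *There is an absolute constant $c>0$ such that, for every $s\ge0$ and all sufficiently large $\tau$,*
$$e^{-\tau/2-o(\tau)}\le L_S^{\rm both}\le e^{-c\tau},\qquad \tfrac r2e^{-\tau}\le L_U^{\rm both}\le e^{-(1/2+c)\tau}.$$

**Why the exponents differ.** With probability $e^{-\tau/2}$, the noise in every rare observation has the sign of the initial error. Under S, all rates average nearly these same values, so all candidates can miss on the same side. Under U, the common error perturbs each rare observation by an amount that depends on the rate. This supplies further chances to cross zero. The advantage persists at $s=0$, where fixed tuning favors S at every budget (Larsson, 2026, Appendix C.3).

**Corollary 3.5 (Reversal without an intercept).** *Fix $s,r,\nu>0$. For every sufficiently large $\tau$ there is $q_0>0$ such that, for $q<q_0$ and $M=\lceil\tau/b\rceil$,*
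$$R_S^{\rm fix}<R_U^{\rm fix},\qquad R_S^{\rm rate}<R_U^{\rm rate},\qquad R_S^{\rm stop}>R_U^{\rm stop},\qquad R_S^{\rm both}>R_U^{\rm both}.$$

*Proof.* The ratios in Table 1 give strict inequalities between the limits at large $\tau$. Theorem 3.1 and the convergence of $R_A^{\rm fix}$ transfer them to small $q$. ∎

## 4 Discussion

A comparison of normalizations depends on which tuning choices are made after training. In this model, the same signals and budget can favor either scaling. Fluctuation in the common coefficient is a cost under fixed tuning and an obstacle to rate selection. It is asymptotically harmless under stop selection and useful under joint selection.

The theorems assume Gaussian noise, exact-risk selection, and access to every checkpoint and every rate in $[0,1]$. They send prevalence to zero before the budget grows and give no numerical thresholds for either limit. In particular, they do not conflict with Larsson's experiments, which have $\tau\le4$. We have not identified the constants in Theorem 3.2 or the exact exponents in Theorem 3.4. Finite grids, finite validation sets, and larger rates may change the orders in Table 1.

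## AI Disclosure

An AI system produced this paper, including its proofs. No simulations or machine checks were run.

# Supplementary Materials

Appendices A–D prove Theorems 3.1–3.4 in order. Rescaling and sign symmetry let us assume $\nu=1$ and $h_0>0$. We write $N=N_\tau$, use $\|\cdot\|_p$ for the $L^p$ norm, and denote the standard normal density and distribution function by $\phi$ and $\Phi$. Positive constants $c,C$ may change between lines.

## A Proof of the limiting characterization

### A.1 Coupling and a uniform bound

If a sequence $(a_j)$ has bounded means $\bar a_m=(a_0+\dots+a_{m-1})/m$, summation by parts gives
$$u\sum_{j\ge0}(1-u)^ja_j=\sum_{m\ge1}mu^2(1-u)^{m-1}\bar a_m,\qquad 0<u\le1.\tag{3}$$
The weights on the right sum to one. The strong law therefore makes $X$ continuous at zero, so $f_A$ and $m_A$ are continuous in $\alpha$.

Put $\lambda=-\log(1-q)$, and let $J_k=1$ when $((k-1)\lambda,k\lambda]$ contains an arrival. Condition on the arrivals. For small $q$, the rare observations up to $M$ have indices $k_n=\lceil t_n/\lambda\rceil$, $n\le N$. They divide the other observations into $N+1$ gaps with lengths of order $1/q$.

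Set $(\xi_{k_n},\varepsilon_{k_n})=(\chi_n,w_n)$. In the gap before $k_n$, let the products $\xi_k\varepsilon_k$, read backward, be the first coefficients of $X_n$. Use $X_0$ for the last gap, and draw the remaining signs independently. The observations then have the required law. Error terms below are uniform in $\alpha$ unless we fix it.

By (1), the maximum of $|g_k|$, $|h_k|$, and $\max_{j\le M}|\varepsilon_j|$ grows by a factor of at most $3$ at a rare step and at most $1+2q$ otherwise. It is thus bounded by
$$B=3^N(1+2q)^M\max\{|g_0|,h_0,\max_{j\le M}|\varepsilon_j|\}=O_P(\sqrt{\log M}).$$

### A.2 The rare coordinate

When $J_k=0$, the increment of $h$ is
$$-\alpha q^2h_{k-1}-\alpha q\varepsilon_k+\alpha q\xi_kg_{k-1}.$$
Partial sums of the first term are $O(qB)$. Those of the second are uniformly $O_P(\sqrt q)$ by Kolmogorov's inequality.

Given all the $\varepsilon_j$, partial sums of the third term form a martingale with increments bounded by $qB$. By Azuma's inequality, each exceeds $\epsilon$ in magnitude with probability at most $2\exp\{-\epsilon^2/(2Mq^2B^2)\}$. Each is also a polynomial in $\alpha$ of degree at most $M$. Markov's polynomial inequality bounds its supremum by twice its maximum on a grid of spacing $1/(2M^2)$. Since $Mq^2B^2=O_P(q\log M)$, a union bound over this grid and all stops shows that these sums are uniformly $o_P(1)$.

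Hence $h$ changes by $o_P(1)$ within gaps. At $k=k_n$,
$$h_k=(1-\alpha)h_{k-1}+\alpha(w_n-\chi_ng_{k-1})+O(qB).\tag{4}$$

### A.3 The common coordinate

Solving (1) gives $g_k=(1-u)^kg_0+W_k+D_k$, where
$$W_k=u\sum_{j\le k,\ J_j=0}(1-u)^{k-j}\xi_j\varepsilon_j,\qquad |D_k|\le qB+2B\sum_{k_n\le k}\min\Big\{u,\frac1{k-k_n+1}\Big\}.$$

Under S, we have $u\le q$, so $\max_k|D_k|=o_P(1)$. Summation by parts and Kolmogorov's inequality give $\max_k|W_k|=O_P(\sqrt q)$. Thus $g_k=g_0e^{-\alpha k\lambda}+o_P(1)$. Together with (4), this gives $\ell_S(\alpha,k)=f_S(\alpha,k\lambda)+o_P(1)$ uniformly in $k$.

Under U, we have $D_k=o_P(1)$ throughout the second half of every gap. Let $k$ end a gap of length $d$ associated with $X_n$. The coefficients of the series $W_k-X_n(u)$ vanish for $j<d$. The others are independent and centered, with variance at most two. Equation (3) and the Hájek–Rényi inequality bound the difference by $O_P(d^{-1/2})$. Therefore
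$$g_k=(1-\alpha/4)^kg_0+X_n(\alpha/4)+o_P(1).$$
Because $\alpha(1-\alpha/4)^k\le4/k$, equation (4) gives $h_j=H^U_{N_{j\lambda}}(\alpha)+o_P(1)$ uniformly in $j\le M$.

It follows that $\ell_U(\alpha,M)=f_U(\alpha,\tau)+o_P(1)$ for $\alpha\ge\sqrt q$. Smaller rates have loss at least $r/2-o_P(1)=f_U(0,\tau)-o_P(1)$.

For fixed $\alpha>0$, the sequence $W_k$ follows an ergodic Gaussian autoregression within each gap, and its starting variance is bounded. The minimum of $|g_k|$ over the second half of each gap consequently tends to zero in probability.

### A.4 Convergence of the risks

For both scalings, we have shown the uniform bounds
$$\ell_A(\alpha,M)\ge\min_{\alpha'}f_A(\alpha',\tau)-o_P(1),\qquad \min_k\ell_A(\alpha,k)\ge m_A(\alpha)-o_P(1).$$
For each fixed $\alpha>0$, the left sides converge in probability to $f_A(\alpha,\tau)$ and $m_A(\alpha)$. Continuity in $\alpha$ then gives matching upper bounds through finite sets of positive rates. Every selected loss is at most $s/8+r/2$, since the initialization is a candidate. Bounded convergence proves the claims for $R_A^{\rm stop}$ and $R_A^{\rm both}$.

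It also gives $\mathrm E\min_\alpha\ell_A(\alpha,k)\to\mathrm E\min_\alpha f_A(\alpha,t)$ whenever $kq\to t\in(0,\tau]$, by using $k$ as the cap. If $kq\to0$, the approximations above give $\ell_A(\alpha,k)\ge f_A(0,\tau)-o_P(1)$, and the constant $f_A(0,\tau)$ is at least $L_A^{\rm rate}$. Taking subsequences of the minimizing stops proves the claim for $R_A^{\rm rate}$. ∎

## B Proof of the comparison after rate selection

### B.1 Shared estimates

Put $T(\alpha)=\log\{(2-\alpha)/\alpha\}$. The covariance of $X(\alpha)$ and $X(\alpha')$ is $2/(e^{T(\alpha)}+e^{T(\alpha')})$. Hence
$$X(\alpha)=e^{-T(\alpha)/2}Y_{T(\alpha)},\tag{5}$$
where $Y$ is a smooth centered stationary Gaussian process with covariance $\operatorname{sech}(t/2)$. Differentiating (5) and then integrating the resulting bound gives, for every $p\ge1$,
$$\|X'(\alpha)\|_p\le C_p\alpha^{-1/2},\qquad \Big\|\sup_{\alpha\le a}|X(\alpha)|\Big\|_p\le C_p\sqrt a.\tag{6}$$

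Let $\mathcal G$ be the event that $|N_t-t|\le\tau^{2/3}$ for all $t\le\tau$. The exponential maximal inequality gives $\Pr(\mathcal G^c)\le2e^{-c\tau^{1/3}}$.

Define $Z_0=h_0$ and $Z_n=(1-\alpha)Z_{n-1}+\alpha w_n$. Then
$$H_n^S=Z_n-p_n,\qquad p_n=\alpha g_0\sum_{i\le n}(1-\alpha)^{n-i}e^{-\alpha t_i}\chi_i.$$
On $\mathcal G$, we have $|t_i-i|\le\tau^{2/3}$ for $i\le N$, so
$$|p_n|\le|g_0|\,\alpha n\,e^{-\alpha(n-\tau^{2/3})},\qquad n\le N.\tag{7}$$

### B.2 The height of a path without zeros

Let $\mathcal E_T$ be the event that $Y>0$ on $[0,T]$, and put $\Pi(T)=\Pr(\mathcal E_T)$. FitzGerald et al. (2022, Sections 1 and 3.1) prove that $\sum_j\zeta_jx^j$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive constant times $\epsilon^{3/8}$. The substitution $x=\tanh(t/2)$ and stationarity turn this into
$$\Pi(T)\sim\kappa e^{-3T/16},\qquad 0<\kappa<\infty.\tag{8}$$

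**Lemma B.1.** *For all sufficiently large $T$,*
$$\mathrm E[Y_T^2\mid\mathcal E_T]\le C,\qquad \Pr\big(Y_t>e^{-(T-t)/2}\text{ for all }t\in[0,T]\big)\ge c\,\Pi(T).$$

*Proof.* Let $\mu(t)=\mathrm E[Y_t\mid\mathcal E_T]$. Fix $t\in[-1,0]$ and put $V=Y_t-e^{-1/2}Y_0$. Since $\log\operatorname{sech}$ is 1-Lipschitz, $V$ has nonnegative covariance with every value of $Y$. Gaussian regression shows that $\Pr(\mathcal E_T\mid V)$ is nondecreasing in $V$. Thus $\mathrm E[V\mid\mathcal E_T]\ge0$, so $\mu\ge e^{-1/2}\mu(0)$ on $[-1,0]$.

Conditioning a Gaussian vector on a convex event cannot increase the variance of a linear functional (Brascamp and Lieb, 1976). This extends to $\mathcal E_T$ by approximation with finitely many linear constraints. Since $\operatorname{Var}Y_0=1$ and $\operatorname{Var}Y_t'=1/4$, the conditional $L^2$ norm of $\sup_{[-1,0]}|Y-\mu|$ is at most $3/2$. A zero in $[-1,0]$ requires this supremum to reach $e^{-1/2}\mu(0)$. Therefore
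$$1-\frac{\Pi(T+1)}{\Pi(T)}\le\frac{9e}{4\mu(0)^2}.$$
By (8), the left side tends to $1-e^{-3/16}>0$. Hence $\mu(0)$ is bounded, and so is $\mathrm E[Y_0^2\mid\mathcal E_T]\le1+\mu(0)^2$. Time reversal gives the first claim.

For the second, the Cameron–Martin formula and Jensen's inequality give
$$\Pr\big(Y_t>\operatorname{sech}\tfrac{T-t}2\text{ on }[0,T]\big)=\mathrm E[e^{-Y_T-1/2};\mathcal E_T]\ge e^{-\mu(0)-1/2}\Pi(T).$$
Finally, $\operatorname{sech}x\ge e^{-x}$ for $x\ge0$. ∎

### B.3 Standardization

Put $\Lambda_A(t)=\mathrm E\min_\alpha f_A(\alpha,t)$. The event $N_t=0$ gives $\Lambda_A(t)\ge re^{-t}/2$, and $\log t/t$ is eventually decreasing. It therefore suffices to prove the claimed orders for $\Lambda_A(\tau)$. Set
$$\alpha_0=\frac{\log\tau}{4\tau},\qquad \alpha_1=\frac{4\log\tau}{\tau},\qquad T_i=T(\alpha_i).$$

Extend $(w_i)$ independently to $i\le0$. Let $X$ have coefficients $w_N,w_{N-1},\dots$, and let $\widetilde X$ have coefficients $w_0,w_{-1},\dots$. Then
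$$\Delta(\alpha):=H_N^S(\alpha)-X(\alpha)=(1-\alpha)^N\{h_0-\widetilde X(\alpha)\}-p_N.$$

By (6) and Hoeffding's inequality, outside an event of probability $O(\tau^{-2})$, the event $\mathcal G$ holds and
$$\sup_{[0,1]}|\widetilde X|\le\tau,\qquad \sup_{[0,\alpha_1]}(|X|+|\widetilde X|)\le\tau^{-1/3},\qquad \Big|\sum_{i\le N}\chi_i\Big|\le\tau^{2/3}.$$
Work outside this exceptional event, with $\tau$ large. Equation (7) gives
$$|\Delta(\alpha)|+|g_0|e^{-\alpha\tau}\le\tau^{-1},\qquad \alpha\ge\alpha_1.\tag{9}$$
For $\alpha\le\alpha_1$ and $i\le N$, we have $(1-\alpha)^{-i}e^{-\alpha t_i}=1+O(\alpha_1\tau^{2/3})$. Thus $(1-\alpha)^{-N}|p_N|=O(\alpha_1\tau^{2/3}+\alpha_1^2\tau^{5/3})=o(1)$, and
$$\Delta(\alpha)\ge\tfrac12(1-\alpha)^Nh_0,\qquad \alpha\le\alpha_1.\tag{10}$$

For the upper bound, $\min_{[\alpha_1,1]}X^2$ vanishes unless $Y$ keeps its sign on $[0,T_1]$. It is always at most $X(\alpha_1)^2$. Equations (8) and (9) and Lemma B.1 give
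$$\Lambda_S(\tau)\le2e^{-T_1}\mathrm E[Y_{T_1}^2;\mathcal E_{T_1}]+O(\tau^{-2})\le C\alpha_1^{19/16}.$$

For the lower bound, Lemma B.1 and (5) show that $X>e^{-T_0/2}\ge\sqrt{\alpha_0/2}$ throughout $[\alpha_0,1]$ with probability at least $c\alpha_0^{3/16}$. Removing the exceptional event preserves this order. Equations (9) and (10) then give $H_N^S\ge\sqrt{\alpha_0}/2$ on $[\alpha_0,1]$. On $[0,\alpha_0]$, equation (10) gives
$$H_N^S\ge\tfrac13h_0\tau^{-1/4}-\tau^{-1/3}\ge\tfrac12\sqrt{\alpha_0}.$$
Hence $\Lambda_S(\tau)\ge c\alpha_0^{19/16}$.

### B.4 Unscaled training

Condition on the signs and on arrivals in $\mathcal G$. The curve $F(\alpha)=(X_0(\alpha/4),H_N^U(\alpha))$ has independent Gaussian coordinates, and $f_U=|F|^2/2$. Evaluating at $\alpha_1$ gives $\Lambda_U(\tau)\le C\alpha_1$. For the lower bound, write
$$H_N^U=(1-\alpha)^Nh_0+V(\alpha),\qquad V(\alpha)=\sum_{n\le N}\alpha(1-\alpha)^{N-n}\{w_n-\chi_nX_n(\alpha/4)\}.$$
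The summands are independent. The squared derivatives of their weights sum to at most $\|X'(\alpha)\|_2^2$, so (6) gives $\|V'(\alpha)\|_2\le C\alpha^{-1/2}$. We treat three ranges of rates.

On $[0,\alpha_0]$, the mean of $H_N^U$ is at least $h_0\tau^{-1/4}/2$, whereas $\mathrm E\sup|V|\le C\sqrt{\alpha_0}$. Thus $|F|\ge\sqrt{\alpha_0}$ throughout this range with probability tending to one.

On $[\alpha_0,\alpha_1]$, the time $T(\alpha/4)$ covers an interval of length $\log16+o(1)<3$. By (5), the first coordinate exceeds $\sqrt{\alpha_0/8}$ throughout with probability at least $p_*=\Pr(Y>1\text{ on }[0,3])$. Conditioning on a large value of $Y_0$ shows that $p_*>0$.

On $[\alpha_1,1]$, both coordinates have variance at least $\alpha/8$, so $\Pr(|F(\alpha)|\le2\delta)\le C\delta^2/\alpha$. The derivative of the mean is bounded, so $\|F'(\alpha)\|_4\le C\alpha^{-1/2}$. A curve that moves from radius $2\delta$ to radius $\delta$ travels a distance of at least $\delta$ inside the larger disk. Hölder's inequality therefore gives
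$$
\begin{aligned}
\Pr\Big(\min_{[\alpha_1,1]}|F|\le\delta\Big)
&\le\Pr(|F(1)|\le2\delta)+\frac1\delta\int_{\alpha_1}^1\mathrm E\big[|F'|;\,|F|\le2\delta\big]\,d\alpha\\
&\le C\delta^2+C\delta^{1/2}\int_{\alpha_1}^1\alpha^{-5/4}\,d\alpha.
\end{aligned}
$$
For $\delta=\epsilon\sqrt{\alpha_0}$ and a small fixed $\epsilon$, this is below $p_*/2$. Combining the ranges gives $\Pr(\min|F|\ge\epsilon\sqrt{\alpha_0})\ge p_*/2-o(1)$. Hence $\Lambda_U(\tau)\ge c\alpha_0$. ∎

## C Proof of the comparison after stop selection

### C.1 Closest approach of an autoregression

For $0<\alpha\le1$, the variance of $Z_j$ is
$$v_j=\frac{\alpha}{2-\alpha}\{1-(1-\alpha)^{2j}\}\ge\alpha^2.$$
For $\delta>0$, put $\rho_j=2\delta/\sqrt{2\pi v_j}$, including $j=\infty$. Given everything except $(w_i)$, the variable $H_j^A$ is Gaussian with variance $v_j$. This fact and comparison with an integral give
$$\Pr(|H_j^A|\le\delta)\le\rho_j,\qquad \sum_{j\ge1}(\rho_j-\rho_\infty)\le C\rho_\infty/\alpha.\tag{11}$$
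Define $\delta_\tau=\sqrt{\pi\alpha}/(2\tau)$. At $\delta=x\delta_\tau$, we have $\rho_\infty\le x/\tau$, with asymptotic equality as $\alpha\to0$.

**Lemma C.1.** *Let $\alpha\sim a\log\tau/\tau$, $n_1\sim\gamma\tau/a$, and $n_2\sim\tau$, where $1/2<\gamma<a<\infty$. Allow any bounded deterministic $Z_0$, and put $D=\min_{n_1<n\le n_2}|Z_n|$. Then $D/\delta_\tau$ converges in law to an exponential variable with rate $1-\gamma/a$. If $a-\gamma>2$, its second moment also converges.*

*Proof.* Take $\delta=x\delta_\tau=o(\alpha)$ and count the visits to $[-\delta,\delta]$ in the window. For $n\ge n_1$, we have $|\mathrm EZ_n|\le\tau^{-\gamma+o(1)}=o(\sqrt\alpha)$ and $v_n\sim\alpha/2$. Each visit thus has probability $(1+o(1))\rho_\infty$. From any point of the interval, a visit $j$ steps later has probability $(1+o(1))\rho_j$, uniformly in $j\ge1$. The $m$th binomial moment of the count is therefore
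$$(1+o(1))\sum_{n_1<i_1<\dots<i_m\le n_2}\rho_\infty\prod_{l=2}^m\rho_{i_l-i_{l-1}}.$$
Expand each $\rho_j$ as $\rho_\infty+(\rho_j-\rho_\infty)$. By (11), the terms containing a difference sum to $O(1/(\alpha\tau))=o(1)$. The remaining term tends to $\{x(1-\gamma/a)\}^m/m!$. The count is asymptotically Poisson, which proves the first claim.

For the second, we show that, for large $\tau$ and $0<\delta\le\alpha$,
$$\Pr(D>\delta)\le2\exp\Big\{-\alpha(n_2-n_1)\frac{\delta}{\delta+4\alpha^{3/2}}\Big\}.\tag{12}$$
Let $\mathcal S_n$ be the event that $|Z_j|>\delta$ for $n_1<j\le n$. Put $P_n=\Pr(\mathcal S_n)$ and $Q_n=\mathrm E[|Z_n|;\mathcal S_n]$. With $z=(1-\alpha)Z_n/\alpha$,
$$\mathrm E[|Z_{n+1}|\mid Z_n]\le(1-\alpha)|Z_n|+2\alpha\phi(z),$$
$$\Pr(|Z_{n+1}|\le\delta\mid Z_n)=\phi(z)\int_{-\delta/\alpha}^{\delta/\alpha}e^{-y^2/2}\cosh(zy)\,dy\ge\frac\delta\alpha\phi(z).$$
Consequently, with $K=2\alpha^2/\delta$,
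$$Q_{n+1}+KP_{n+1}\le Q_n+KP_n-\alpha Q_n.\tag{13}$$

The probability $\Pr(|z+w_1|\le y)$ decreases in $|z|$, so $|Z_n|$ is a stochastically monotone Markov chain. It can be built from increasing functions of independent uniform variables. Such functions are nonnegatively correlated (Harris, 1960). With $\mu=\sqrt\alpha/2$, this gives $Q_n\ge P_n\mathrm E|Z_n|\ge\mu P_n$ for $n\ge n_1$.

By (13), each step multiplies $Q_n+KP_n$ by at most $1-\alpha\mu/(\mu+K)$. This quantity is at most $2(\mu+K)$ at $n_1$ and at least $(\mu+K)P_{n_2}$ at $n_2$. This proves (12).

Now choose a constant $\theta$ with $(a-\gamma)\theta/(\theta+4)>2$. For $\delta\le\theta\alpha^{3/2}$, equation (12) gives $\Pr(D>\delta)\le2e^{-c\delta/\delta_\tau}$. It also gives $\Pr(D>\theta\alpha^{3/2})\le\tau^{-2-c}$. Since $D\le|Z_{n_2}|$, Hölder's inequality with large $p$ yields
$$\mathrm E[D^2;D>\theta\alpha^{3/2}]\le C_p\,\alpha\,\tau^{-(2+c)(1-1/p)}=o(\delta_\tau^2).$$
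Thus $(D/\delta_\tau)^2$ is uniformly integrable. ∎

When the second moment converges, $\mathrm ED^2/2\sim\delta_\tau^2(1-\gamma/a)^{-2}$, which is asymptotic to (2).

### C.2 Attaining the constants

Take $n_2=\lfloor\tau-\tau^{2/3}\rfloor$, so that $n_2\le N$ on $\mathcal G$. The complement of $\mathcal G$ is negligible because $m_A$ is bounded.

At a deterministic rate, $H_n^U$ is a Gaussian autoregression independent of the arrivals. Dividing it by $\{1+\alpha/(8-\alpha)\}^{1/2}=1+o(1)$ gives a copy of $Z_n$ whose starting value tends to $h_0$. Apply Lemma C.1 with $\gamma=1/2+\epsilon$ and $a=5/2+2\epsilon$. Letting $\epsilon\downarrow0$ in (2) gives the upper constant $125\pi/128$.

For S, take $a=9/2$ and $\gamma=3/2+\epsilon$. On $\mathcal G$, equation (7) shows that $|p_n|+|g_0|e^{-\alpha t_n}=o(\delta_\tau)$ throughout the window. Lemma C.1 and $\epsilon\downarrow0$ give the upper constant $81\pi/32$.

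### C.3 Lower bounds over all rates

Take minimizing rates, which are positive for large $\tau$ by Section C.2. Pass to a subsequence along which $\alpha\tau/\log\tau\to a\in[0,\infty]$.

**Large rates.** Suppose $a=\infty$. By (11), the probability that $|H_n^A|\le x\delta_\tau$ for some $n\le2\tau$ is at most $Cx$. A small fixed $x$ gives $\mathrm Em_A\ge c\alpha/\tau^2\gg\log\tau/\tau^3$, which excludes this case.

**Small rates.** Under S, if $s>0$ and $a<3/2$, then $m_S\ge g_0^2e^{-2\alpha\tau}/2=\tau^{-2a+o(1)}$. This is also too large.

Under U, suppose $a<5/2$, and use the rescaled autoregression $Z$ from Section C.2. Put $n=\lceil\tau+\tau^{2/3}\rceil$ and $\delta=n^{-1/2}$. First lower its starting value by $\delta$. The sequence $(1-\alpha)^{-j}Z_j$, $j\le n$, has the law of a Brownian motion started near $h_0$ and sampled at times up to $v_n(1-\alpha)^{-2n}\le\tau^{2a-1+o(1)}$. By reflection, it stays positive with probability at least $\tau^{-(a-1/2)_+-o(1)}$.

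We move the barrier by a Gaussian shift, as in Aurzada and Dereich (2013). Adding $\delta$ to the starting value and to each innovation adds $\delta$ to every $Z_j$. The innovation shift has Euclidean norm one, so its likelihood ratio has bounded moments of every order. By Hölder's inequality, it maps an event of probability $P$ to one of probability at least $c_\epsilon P^{1+\epsilon}$, for every $\epsilon>0$. The original sequence therefore stays above $\delta$ with probability at least $\tau^{-(a-1/2)_+-o(1)}$. It is independent of $N$, and $\Pr(N\le n)\to1$, so
$$\mathrm Em_U\ge\tau^{-1-(a-1/2)_+-o(1)}\gg\log\tau/\tau^3.$$

**Remaining rates.** Let $\gamma=1/2$ and $a\in[5/2,\infty)$ for U. Let $\gamma=3/2$ and $a\in[3/2,\infty)$ for S. Fix $x>0$ and a small $\epsilon>0$. On $\mathcal G$, we divide the stops according to their number $n$ of rare observations and ask which can give $2m_A\le x^2\delta_\tau^2$.

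1. Suppose $n\le(\gamma-\epsilon)\tau/a$. Under S, the common error is at least $\tau^{-3/2+\epsilon-o(1)}\gg\delta_\tau$. Under U, the rare error has mean at least $\tau^{-1/2+\epsilon-o(1)}$ and standard deviation at most $\tau^{-1/2+o(1)}$. A union bound excludes all these stops with probability tending to one.
2. The indices within $\epsilon\tau/a$ of $\gamma\tau/a$ contribute probability $O(\epsilon x)$ by (11).
3. Lemma C.1 applies to the later indices with $\gamma+\epsilon$ in place of $\gamma$, using (7) under S. There are no such indices if $a=\gamma$.

Letting $\epsilon\downarrow0$ gives $\liminf\Pr(2m_A>x^2\delta_\tau^2)\ge e^{-x(1-\gamma/a)}$. By Fatou's lemma,
$$\liminf\frac{\mathrm Em_A}{\delta_\tau^2}\ge\int_0^\infty xe^{-x(1-\gamma/a)}\,dx=(1-\gamma/a)^{-2},$$
where the bound is infinite if $a=\gamma$. Thus (2) is an asymptotic lower bound.

The function $a^3/(a-\gamma)^2$ decreases strictly up to $3\gamma$ and then increases strictly. Its unique minimizers on the remaining ranges are $5/2$ for U and $9/2$ for S. This proves the constants and identifies the rates. If $s=0$, then $m_S=\frac12\min_{n\le N}Z_n^2$, and the argument for U applies to S. ∎

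## D Proof of the comparison after joint selection

### D.1 Standardization

Fix $0<\delta\le h_0/2$. With probability $e^{-\tau\Phi(2\delta)}$, no arrival in $[0,\tau]$ has $w_i<2\delta$. On this event, $Z_n\ge2\delta$ for every rate and every $n\le N$.

Let $\Sigma_t$ be the sum of the signs $\chi_i$ over arrivals up to $t$ with $w_i\ge2\delta$. By Poisson thinning, this process is independent of the preceding event. Choose $\eta>0$ with $2|g_0|\eta\le\delta$. The strong law gives a constant $t_*$ such that $|\Sigma_t|\le\eta(t+t_*)$ for all $t$ with probability at least $1/2$. Apply this to the process restarted at $t_*$, and require that it have no earlier jump. It follows that $|\Sigma_t|\le\eta t$ for all $t$ with a positive probability that does not depend on $\tau$.

On both events, for all $\alpha$ and $n\le N$,
$$\Big|\alpha\sum_{i\le n}\chi_ie^{-\alpha t_i}\Big|=\Big|\alpha^2\int_0^\infty e^{-\alpha t}\Sigma_{t\wedge t_n}\,dt\Big|\le\eta.$$
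Summation by parts against the monotone weights $(1-\alpha)^{n-i}$ gives $|p_n|\le2|g_0|\eta\le\delta$. Every candidate then has $H_n^S\ge\delta$, so $L_S^{\rm both}\ge c_\delta e^{-\tau\Phi(2\delta)}$. Letting $\delta\downarrow0$ proves the lower bound.

For the upper bound, the interval $(\tau/2,\tau]$ contains at least $\tau/4$ arrivals except with exponentially small probability. At these times and for $\alpha\ge1/2$, the common error is at most $|g_0|e^{-\tau/4}\le1/8$. Divide the arrivals into consecutive pairs $(n-1,n)$, and let $\varsigma$ be the sign of $H_{n-2}^S(1/2)$. Whatever the past, the event
$$\varsigma w_{n-1}\ge3,\qquad -\tfrac12\le\varsigma w_n\le-\tfrac14$$
has the same positive probability. It implies $\varsigma H_n^S(1/2)>0>\varsigma H_n^S(1)$. Some rate in $[1/2,1]$ then has zero rare error and loss at most $g_0^2e^{-\tau/2}/2$. All pairs fail with exponentially small probability, which proves the upper bound.

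### D.2 Unscaled training

The event $N=0$ gives the lower bound. For the upper bound, recall that $H_n^U(0)=h_0>0$. By continuity, the selected loss is zero unless $H_n^U(1)>0$ and $H_n^U(1/2)>0$ for every $n\le N$.

Write $y_n(\alpha)=w_n-\chi_nX_n(\alpha/4)$. The pairs $(y_n(1),y_n(1/2))$ are independent copies of a centered Gaussian vector. This vector is nondegenerate, because both entries have coefficient one on $w_n$ and their series terms differ. Since $H_n^U(1)=y_n(1)$, the first condition holds for $m$ steps with probability $2^{-m}$. Given that event, the variables $y_n(1/2)$, $n\le m$, are independent copies of an integrable variable $y$ that is unbounded below.

Put $\mu=\mathrm E|y|$, $p=\Pr(y\le-4\mu)>0$, and $K=\mu/p$. For $z\ge0$ and $z'=(z+y)/2$,
$$\mathrm E[K+z';\,z'>0]\le K\Pr(y>-z)+\frac{z+\mu}2\le K-\frac\mu2+\frac{3z}4.$$
The second inequality uses $\Pr(y>-z)\le1-p$ when $z\le4\mu$, and $\mu\le z/4$ otherwise. The right side is at most $\theta(K+z)$, where $\theta=\max\{1-p/2,3/4\}<1$ is an absolute constant.

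Iterating shows that both conditions hold for $m$ steps with probability at most $(1+h_0/K)(\theta/2)^m$. The selected loss never exceeds $r/2$, so averaging over the Poisson variable $N$ gives
$$L_U^{\rm both}\le\frac r2\Big(1+\frac{h_0}K\Big)e^{-(1-\theta/2)\tau}.$$
Since $1-\theta/2>1/2$, this completes the proof. ∎
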